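# Polynomial-Time Adjoint-to-Control Recovery for Constrained Dynamic Portfolio Choice with Many Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study continuous-time consumption and portfolio choice with $n$ assets, $d$ factors, non-homothetic utility, and wealth-dependent constraints. The Bellman equation is fully nonlinear in $d+1$ state variables. We prove that recursive adjoint-to-control recovery computes the value and a feasible $\varepsilon$-optimal policy with a number of simulation steps and local concave programs that is polynomial in $d$, $n$, $1/\varepsilon$, and a bound on the factor drift. The market has bounded Lipschitz coefficients, additive factor noise, and a scalar stochastic volatility level. Utility is smooth, with relative risk aversion bounded above and below. The constraints are convex in dollar amounts and bound leverage and the consumption ratio. Every feasible portfolio must carry some risk that factor shocks do not span; a corollary admits a riskless asset in long-only markets with a common unspanned shock and a positive factor-neutral premium. The degree of the polynomial depends only on the model bounds and the horizon. We assume no regularity of the value function or of the active sets, no smallness condition, and no initial policy. The proof combines a dimension-free Hölder estimate for the wealth row of the value Hessian with an estimator that raises the accuracy of this row to a power greater than one.

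## 1 Introduction

Since Merton (1971, 1973), optimal portfolios have been understood to hedge changes in investment opportunities. Explicit solutions exist in special factor models (Kim and Omberg, 1996), and duality characterizes the optimum under convex constraints (Cvitanić and Karatzas, 1992). In most other cases the policy must be computed, usually by simulation when there are many factors (Brandt et al., 2005). Power utility and proportional constraints remove wealth from the Hamilton–Jacobi–Bellman (HJB) equation and make it semilinear. With other utilities, or with a single dollar limit, the equation is fully nonlinear.

Jeon, Huh, Koo, and Lim (2026) divide this computation into two tasks. They estimate adjoint information along rollouts of a reference policy, and then recover the action from a static concave program, the *decoder*. They observe that the decoder needs only the wealth row of the adjoints, and that its loss is quadratic in the input error. Their guarantee assumes quadratic growth and a stability bound at common states, and it does not improve the order of the reference error. They restrict their scalability claim to the number of assets. Huh, Kim, and Jeong (2026) iterate the map and prove convergence of the population iteration for power utility under directional conditions. We ask whether recovery can also overcome the dimension of the state.

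Existing polynomial bounds concern other equations. Multilevel Picard methods solve semilinear heat equations whose coordinatewise Lipschitz constants have a bounded sum (Hutzenthaler, Jentzen, and Kruse, 2019), but they suffer from the curse of dimensionality for an HJB equation (Hutzenthaler and Nguyen, 2025). Polynomial tractability of gradient-dependent semilinear heat equations is the subject of the recent preprint arXiv:2612.44687, and Beck et al. (2023) treat discrete-time Bellman equations. For controlled volatility, the schemes of Fahim, Touzi, and Warin (2011) and Kharroubi, Langrené, and Pham (2013) rely on conditional expectations or regressions whose cost is not shown to be polynomial. We know of no published polynomial bound for the fully nonlinear portfolio problem.

Our method is recursive. A policy decoded from an input of accuracy $\delta$ loses $O(\delta^2)$ in value. Recovering second derivatives from this value gives back some of the gain, and all of it if the derivatives are only Hölder continuous and the differentiation is naive. We therefore freeze the decoder input for a short time and correct for the freezing. The new input has accuracy $\delta^{1+\alpha/8}$, where $\alpha$ is the Hölder exponent. Only $O(\log\log(1/\varepsilon))$ levels of nesting are then needed, and the product of their sample sizes is polynomial.

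There are three contributions.

1. *Dimension-free regularity.* The wealth row of the value Hessian is Hölder continuous, with exponent and norm independent of $d$ and $n$ (Theorem 1 and Proposition 2).
2. *Superlinear recovery.* One recovery step raises the input accuracy to a power greater than one, even where active sets switch (Proposition 3).
3. *Polynomial complexity.* Under Assumption 1, the value and a feasible $\varepsilon$-optimal policy cost at most $D^2n^{o(1)}\varepsilon^{-C}$ elementary steps, where $D$ is $d$ plus the squared bound on the factor drift (Theorem 2). Corollary 1 covers a class of long-only markets with a riskless asset.

Several ingredients are borrowed. The entropy and logarithmic estimates follow Nash (1958) and Fabes and Stroock (1986), with Lebesgue measure in the factor variables replaced by the law of the factors. Differentiating a fully nonlinear equation into divergence form goes back to Kruzhkov (1967). The Newton interpretation of policy iteration is due to Puterman and Brumelle (1979), and nested simulation of policy iteration was analyzed for stopping problems by Belomestny, Ladkau, and Schoenmakers (2015). Our Gaussian weights are those of Fahim et al. (2011), and the correction for freezing is a parametrix term (Bally and Kohatsu-Higa, 2015).

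The result is a complexity theorem. The exponent $C$ is very large, and each local program is counted as one exact solve. Section 2 states the model, Section 3 treats regularity and the decoder, and Section 4 gives the algorithm and the main theorem. The appendices contain the longer proofs.

## 2 Many-Factor Portfolio Problems under Constraints

### 2.1 Model and Feasible Fibers

Let $\mathbf W=(W,W^\perp)$ be a Brownian motion in $\mathbb R^d\times\mathbb R^{d'}$, with $d\ge1$. We split vectors accordingly as $\sigma=(\sigma^W,\sigma^\perp)$. A control $u=(\pi,\kappa)$ consists of risky weights $\pi\in\mathbb R^n$ and a consumption-to-wealth ratio $\kappa$. Factors and wealth satisfy

$$
dY_t=b(Y_t)dt+dW_t,\qquad
\frac{dX_t}{X_t}=\big(r(Y_t)+\varphi(Y_t)\cdot\sigma_t-\kappa_t\big)dt+\sigma_t\cdot d\mathbf W_t,
$$

where $\sigma_t=\sigma(Y_t,\pi_t)$ and

$$
\sigma(y,\pi)=\sigma_0+\varsigma(y)v^\top\pi .
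$$

Here $\varphi$ is the market price of risk, $\varsigma$ is the volatility level, and the constant matrix $v$ has rows $v_1,\dots,v_n$. The exposure $\sigma_0$ of cash vanishes if cash is riskless. It is nonzero, for example, when wealth is measured in real terms. The objective is

$$
J(u)=\mathbb E\Big[\int_0^Te^{-\rho t}U(\kappa_tX_t)\,dt+Ke^{-\rho T}U(X_T)\Big].
$$

Put $Z=\log X$ and $\mathbf S=(Z,Y)$, with generic point $\mathbf s=(z,y)$. A control is admissible if it is progressively measurable and $u_t\in\mathcal U(Z_t)$. Independent randomization is allowed. Unmarked norms are Euclidean.

**Assumption 1 (Model Bounds).** For some $L\ge2$:

(i) *Market.* The drift $b$ is bounded and $L$-Lipschitz. The functions $r,\varphi,\varsigma$ are $L$-Lipschitz and bounded by $L$, and $\varsigma\ge1/L$. Also $|\sigma_0|,|v_i|\le L$, $\rho\in[0,L]$, and $K\in[1/L,L]$.

(ii) *Utility.* $U\in C^4(0,\infty)$, $U'>0$, $1/L\le-xU''/U'\le L$, and $|x^{j-1}U^{(j)}|\le LU'$ for $j=3,4$.

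(iii) *Constraints.* Each fiber $\mathcal U(z)$ is nonempty and lies in $\{|\pi|_1\le L,\ 1/L\le\kappa\le L\}$. The set $\mathcal G=\{0\}\cup\{(x,xu):x>0,\ u\in\mathcal U(\log x)\}$ is closed and convex.

(iv) *Unspanned risk.* $|\sigma^\perp(y,\pi)|\ge1/L$ for all $y$ and all feasible $\pi$.

Part (iii) permits short-sale, leverage, sector, and consumption limits, together with dollar limits on positions or borrowing. It involves no constraint qualification. Part (iv) holds if there is an inflation shock independent of returns and factors. It also holds for long-only portfolios with $\sigma_0=0$ and a risky share bounded below, if all assets load positively and uniformly on a common component of $W^\perp$.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $(L,T)$. We set $D=d+\|b\|_\infty^2$.

Since $0\in\mathcal G$, the compact fibers decrease as $z$ increases. They therefore have a common point $u_\infty$, which we regard as given, and $(1,u_\infty)$ is a recession direction of $\mathcal G$. Hence, for $u\in\mathcal U(z_0)$,

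$$
\Psi(z;z_0,u)=u+\big(1-e^{-(z-z_0)^+}\big)(u_\infty-u)\in\mathcal U(z).\tag{2.1}
$$

This global chart is $C$-Lipschitz in $z$ for the $\ell^1$ norm, and every feasible action is one of its values.

### 2.2 The Value Function and Its Wealth Row

Let $V(t,\mathbf s)$ be the value function. Put $G(z)=U(e^z)$, $m=G'$, and $\nu=m'/m$. The functions $\nu$ and $m''/m$ are bounded and Lipschitz. The normalized wealth row is

$$
\vartheta=(\lambda,k,q)=\frac1{m(z)}\big(V_z,\ V_z-V_{zz},\ \nabla_yV_z\big)\in\mathbb R^{2+d}.
$$

Thus $\lambda$ is the normalized first adjoint, $k$ is the curvature, and $q$ gives the hedging demand. Define

$$
\ell(y,u)=\big(r+\varphi\cdot\sigma-\kappa,\ -\tfrac12|\sigma|^2,\ \sigma^W\big),\qquad
f(t,z,\kappa)=e^{-\rho t}\,\frac{G(z+\log\kappa)-G(z)}{m(z)},
$$

$$
\mathbb H(t,\mathbf s,u,\theta)=f+\ell\cdot\theta,\qquad
H(t,\mathbf s,\theta)=\max_{u\in\mathcal U(z)}\mathbb H(t,\mathbf s,u,\theta).
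$$

We write $\ell=(\ell_1,\ell_2,\ell_3)$. By (2.1), $H$ is Lipschitz in $(t,\mathbf s)$ with constant $C(1+|\theta|)$. Increasing affine transformations of $U$ leave $\vartheta$ and $\mathbb H$ unchanged. With $\mathcal L=\frac12\Delta_y+b\cdot\nabla_y$, the HJB equation is

$$
V_t+\mathcal LV+e^{-\rho t}G+m\,H(t,\mathbf s,\vartheta)=0,\qquad V(T,\cdot)=Ke^{-\rho T}G.\tag{2.2}
$$

**Proposition 1 (Classical value function).** *Under Assumption 1, $V$ is a classical solution of (2.2), $\vartheta$ is bounded and continuous, and $k\ge1/C$. For every admissible control,*

$$
V(0,\mathbf S_0)-J(u)=\mathbb E\int_0^Tm(Z_t)\,\mathfrak g(t,\mathbf S_t,u_t)\,dt,\tag{2.3}
$$

*where $\mathfrak g(t,\mathbf s,u)=H(t,\mathbf s,\vartheta(t,\mathbf s))-\mathbb H(t,\mathbf s,u,\vartheta(t,\mathbf s))\ge0$.*

*Proof.* See Appendix B. ∎

## 3 Wealth-Row Regularity and Local Control Recovery

### 3.1 A Dimension-Free Hölder Estimate

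The control enters only one row and one column of the diffusion matrix. After differentiation in $z$, the HJB equation therefore takes the divergence form

$$
w_t+\mathcal Lw+\partial_z(e\cdot\nabla w+F)+\beta\cdot\nabla w+g=0,\qquad w(T,\cdot)=0,\tag{3.1}
$$

where $\nabla=(\partial_z,\nabla_y)$. By a solution we mean a bounded continuous weak solution on $[0,T]\times\mathbb R^{1+d}$ with locally square-integrable gradient.

**Theorem 1 (Dimension-free Nash estimate).** *Let $b$ be bounded and $L$-Lipschitz. Let $e,\beta$ be measurable, with $|e|,|\beta|\le L$ and*

$$
Q(\xi):=\tfrac12|\xi_y|^2+\xi_z\,e\cdot\xi\ge|\xi|^2/L\quad\text{for all }\xi=(\xi_z,\xi_y).
$$

*For bounded measurable $F,g$, equation (3.1) has a unique solution. Let $\mathcal N(t)$ be the essential supremum of $|F|+|g|$ over times in $[t,T]$. There is $\alpha=\alpha(L)\in(0,1/2]$ such that, whenever $t+s\le T$:*

*(a) $\|w(t)\|_\infty\le\|w(t+s)\|_\infty+C\sqrt s\,\mathcal N(t)$ for $s\le1$;*

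*(b) $|w(t,\mathbf s)-w(t,\mathbf s')|\le C\mathcal N(0)|\mathbf s-\mathbf s'|^\alpha$;*

*(c) $\|w(t+s,z,Y^y_s)-w(t,z,y)\|_{L^2(\mathbb P)}\le C\mathcal N(0)s^{\alpha/2}$, where $Y^y$ is the factor process started at $y$.*

*Proof.* See Appendix A. ∎

Part (c) does not follow from (b), since the factors move a distance of order $\sqrt{ds}$ in time $s$. We need it for the entire vector $\vartheta$, and obtain that from Grothendieck's inequality.

**Proposition 2 (Regularity of the wealth row).** *Under Assumption 1, there is $\alpha=\alpha(L)\in(0,1/2]$ such that $|\vartheta|\le C$ and*

$$
|\vartheta(t,\mathbf s)-\vartheta(t,\mathbf s')|\le C|\mathbf s-\mathbf s'|^\alpha,\qquad
\|\vartheta(t+s,z,Y_s^y)-\vartheta(t,z,y)\|_{2}\le Cs^{\alpha/2}.\tag{3.2}
$$

*Proof.* See Appendix B. ∎

### 3.2 Adjoint-to-Control Recovery

Fix $M=M(L,T)$ so large that $\vartheta$ takes values in

$$
\Theta=[-M,M]\times[1/M,M]\times\mathbb R^d,
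$$

and that $|H(t,\mathbf s,\vartheta)-\ell(y,u)\cdot\vartheta|\le M$ for $\vartheta=\vartheta(t,\mathbf s)$ and every $u$ in any fiber. For $\theta\in\Theta$, the decoder returns a measurable selection

$$
\hat u(t,\mathbf s,\theta)\in\operatorname*{arg\,max}_{u\in\mathcal U(z)}\mathbb H(t,\mathbf s,u,\theta).\tag{3.3}
$$

This is a concave program. For separable affine constraints it is a quadratic program and a scalar problem. Write $\hat\ell(t,\mathbf s,\theta)=\ell(y,\hat u(t,\mathbf s,\theta))$.

Sampling noise in $q$ has Euclidean size proportional to $\sqrt d$, but the decoder sees $q$ only through the assets. We therefore measure errors by

$$
\|q\|_*=\max_{i\le n}|v_i^W\cdot q|,\qquad
\mathfrak d(\theta)=\inf_{q'\in\mathbb R^d}\big\{|\theta-(0,0,q')|^2+\|q'\|_*\big\}.
$$

Clearly $\mathfrak d(\theta+\theta')\le2\mathfrak d(\theta)+2|\theta'|^2$. Since leverage is bounded, any two actions $u,u'$, possibly in different fibers, satisfy

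$$
|(\ell-\ell')\cdot\theta|\le|\ell-\ell'|\sqrt{\mathfrak d(\theta)}+C\mathfrak d(\theta),\qquad\ell=\ell(y,u),\ \ell'=\ell(y,u').\tag{3.4}
$$

**Lemma 1 (Decoder stability).** *Let $\theta,\theta'\in\Theta$.*

*(a) Both $|\hat\ell(t,\mathbf s,\theta)-\hat\ell(t,\mathbf s,\theta')|^2$ and $H(t,\mathbf s,\theta)-\mathbb H(t,\mathbf s,\hat u(t,\mathbf s,\theta'),\theta)$ are at most $C\mathfrak d(\theta-\theta')$.*

*(b) $\hat\ell$ is $C$-Lipschitz in $y$, uniformly in $(t,z,\theta)$.*

*(c) If $\theta$ is a value of $\vartheta$, then $|\hat\ell(t,z,y,\theta)-\hat\ell(t,z',y,\theta)|\le C|z-z'|^{1/2}$.*

*Proof.* As a function of $(\psi,\kappa)=(v^\top\pi,\kappa)$, the Hamiltonian is $1/C$-strongly concave, and $\ell$ is $C$-Lipschitz. Let $u,u'$ be the two decoded actions. Their optimality gives

$$
|\ell-\ell'|^2/C\le\mathbb H(u,\theta)-\mathbb H(u',\theta)\le(\ell-\ell')\cdot(\theta-\theta'),
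$$

and (a) follows from (3.4).

For (b), divide $\mathbb H$ by $\varsigma(y)$. Up to a term free of the action, the result is $q\cdot\psi^W$ plus a strongly concave function that does not involve $q$ and whose gradient is $C$-Lipschitz in $y$. The feasible set does not depend on $y$. Adding the variational inequalities at two values of $y$ gives (b).

For (c), transport the maximizer at $z'$ to $\mathcal U(z)$ by (2.1). It moves by $O(|z-z'|)$ and is $O(|z-z'|)$-optimal at $z$. Strong concavity gives the bound. ∎

## 4 From a Reference Oracle to a Polynomial-Time Policy

### 4.1 Oracles and Rollouts

All simulations use a single grid of mesh $\Delta=2^{-i}T$ with $D\Delta\le1$. Put $\eta=(D\Delta)^{\alpha/2}$. Let $B$ be a scalar Brownian motion independent of $W$. Given an action $u_s$, the simulated state $\widehat{\mathbf S}=(Z,\widehat Y)$ advances by

$$
\begin{aligned}
\widehat Y_{s+\Delta}&=\widehat Y_s+b(\widehat Y_s)\Delta+(W_{s+\Delta}-W_s),\\
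Z_{s+\Delta}&=Z_s+(\ell_1+\ell_2)\Delta+\ell_3\cdot(W_{s+\Delta}-W_s)+|\sigma^\perp|(B_{s+\Delta}-B_s),
\end{aligned}\tag{4.1}
$$

with coefficients evaluated at $(\widehat Y_s,u_s)$.

A *$\delta$-oracle* on a set of grid times is a randomized procedure that, for each such time $t$ and each $\mathbf s$, returns $\widehat\vartheta\in\Theta$ with

$$
\mathbb E\,\mathfrak d\big(\widehat\vartheta-\vartheta(t,\mathbf s)\big)\le\delta^2 .
$$

Every call uses fresh randomness.

Let $h_\delta$ be $\delta^{4/\alpha}$ rounded down to a number of the form $2^{-i}T$. A *rollout* with a $\delta$-oracle calls the oracle at its starting time and after every further interval $h_\delta$. At each grid time it decodes the latest answer at the current state and advances by (4.1). Its payoff is

$$
\Pi=\sum_s\Delta\,e^{-\rho s}G(Z_s+\log\kappa_s)+Ke^{-\rho T}G(Z_T),
$$

where the sum runs over its grid times before $T$.

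### 4.2 The Recovery Step

**Algorithm 1 (Frozen-input recovery).** The inputs are a $\delta$-oracle, multiples $h\le\tau\le1$ of $\Delta$, a sample size $N$, and a query $(t,z,y)$.

If $T-t\le h$, return $\vartheta(T,\mathbf s)=Ke^{-\rho T}(1,1-\nu(z),0)$. Otherwise normalize $U$ so that $G(z)=0$ and $m(z)=1$, and put $\tau'=\min(\tau,T-t)$. Perform Steps 1–4 independently $N$ times, omitting Steps 2 and 4 if $\tau'=h$.

1. *Shock.* On $[t,t+h]$, advance $\widehat Y$ by (4.1) and set $Z_s=z+B_s-B_t$. With $\bar B=B_{t+h}-B_t$ and $\bar W=W_{t+h}-W_t$, record
$$
\Xi=\Big(\frac{\bar B}h,\ \frac{\bar B}h-\frac{\bar B^2-h}{h^2},\ \frac{\bar B\,\bar W}{h^2}\Big).
$$

2. *Freeze.* Call the oracle at $(t,z,y)$ to obtain $\bar\vartheta$. On $[t+h,t+\tau')$, use (4.1) with $u_s=\hat u(s,z,\widehat Y_s,\bar\vartheta)$. Write $\bar\ell_s=\ell(\widehat Y_s,u_s)$.

3. *Roll out.* Continue from time $t+\tau'$ by a rollout, with payoff $\Pi$.

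4. *Correct.* Draw a uniform grid time $s\in[t+h,t+\tau')$ and call the oracle at $(s,\widehat{\mathbf S}_s)$ to obtain $\widehat\vartheta$. Let $\widehat R$ be $H(s,\widehat{\mathbf S}_s,\widehat\vartheta)-\bar\ell_s\cdot\widehat\vartheta$, clipped to $[-M,M]$. Add
$$
(\tau'-h)\big(e^{-\rho s}G(Z_s)+m(Z_s)\widehat R\big)
$$
to $\Pi$.

5. *Output.* Average the $N$ vectors $\Pi\,\Xi$ and project the average onto $\Theta$. Call the result $\vartheta^+$.

Step 2 freezes the wealth argument and the decoder input, while the factors continue to move. Its actions serve only in the estimator and need not be feasible at $Z_s$. The oracle is never differentiated.

**Proposition 3 (Accuracy of one recovery step).** *Suppose Assumption 1 holds, $\eta\le\delta\le1$, $\Delta\le h_\delta$, and $N\ge h^{-2}$. If the input is a $\delta$-oracle at the times at which it is called, then*

$$
\big(\mathbb E\,\mathfrak d(\vartheta^+-\vartheta(t,\mathbf s))\big)^{1/2}
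\le C\Big[h^{\alpha/2}+\frac\eta h+\frac{\delta^2}\tau+\delta\tau^{\alpha/2}+\delta^2\log\frac 3h+\Big(\frac{\log(n+3)}{h\sqrt N}\Big)^{1/2}\Big].\tag{4.2}
$$

*Proof.* See Appendix C. ∎

The only term linear in $\delta$ carries the small factor $\tau^{\alpha/2}$. The factor dimension enters only through $\eta$.

### 4.3 End-to-End Complexity

An *elementary step* consists of one evaluation of the model functions, one exact solution of (3.3), and $O(n(d+d'))$ real arithmetic operations and Gaussian or uniform draws.

**Theorem 2 (Polynomial complexity of constrained portfolio choice).** *Under Assumption 1 there is $C=C(L,T)$ with the following property. For every $\varepsilon\in(0,1/2)$ and every initial state $(x_0,y_0)$, a randomized algorithm produces*

*(a) an estimate $\widehat V$ with $\|\widehat V-V(0,\log x_0,y_0)\|_2\le\varepsilon\,x_0U'(x_0)$;*

*(b) an admissible continuous-time policy $u$ with $V(0,\log x_0,y_0)-J(u)\le\varepsilon\,x_0U'(x_0)$.*

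*Computing the estimate, and running the policy over the whole horizon, each take at most*

$$
D^2\,\varepsilon^{-C}\exp\big(C(\log\log(n+3))^2\big)
$$

*elementary steps.*

*Proof.* **Step 1: the levels.** Put $\Lambda=\log^2(n+3)$. For a small $\delta_0=\delta_0(L,T)$, define

$$
\delta_{j+1}=\delta_j^{1+\alpha/8},\qquad h_j=h_{\delta_j},\qquad N_j=\lceil\Lambda h_j^{-2}\delta_j^{-8}\rceil .
$$

Let $\tau_j$ be $\delta_j^{1/2}$ rounded down to the form $2^{-i}T$. Let $\mathcal O_{j+1}$ be Algorithm 1 with input $\mathcal O_j$ and parameters $(h_j,\tau_j,N_j)$. If $\mathcal O_j$ is a $\delta_j$-oracle at times $\ge t$ and $\eta\le h_j\delta_j^2$, then (4.2) bounds the error of $\mathcal O_{j+1}$ at these times by

$$
C\big(\delta_j^{3/2}+\delta_j^{1+\alpha/4}+\delta_j^2\log(1/\delta_j)\big)\le\delta_{j+1},
$$

provided $\delta_0$ is small enough.

**Step 2: the lowest level.** Let $j_0$ be the first index with $\delta_{j_0}^2\le h_0\delta_0^2$. It depends only on $(L,T)$. Define $\mathcal O_0$ as Algorithm 1 with input $\mathcal O_{j_0}$, $h=\tau=h_0$, and $N=N_0$. Steps 2 and 4 are then absent, so $\mathcal O_0$ at time $t$ calls $\mathcal O_{j_0}$ only at times $\ge t+h_0$. If those calls have accuracy $\delta_{j_0}$ and $\eta\le h_{j_0}\delta_{j_0}^2$, then (4.2) gives an error of at most $C\delta_0^2\le\delta_0$.

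For a large $C_1=C_1(L,T)$, let $j_*$ be the first index $\ge j_0$ with $\delta_{j_*}^2\le\varepsilon/C_1$. Take the largest $\Delta$ for which $\eta\le h_{j_*}\delta_{j_*}^2$. Then

$$
\delta_{j_*}\ge\varepsilon^C,\qquad j_*\le C\big(1+\log\log(3/\varepsilon)\big),\qquad T/\Delta\le D\varepsilon^{-C}.
$$

At times $t\ge T-h_0$, the procedure $\mathcal O_0$ makes no calls and is a $\delta_0$-oracle. Induct first on $j$, using Step 1, and then backward over time windows of length $h_0$. This shows that the recursion terminates and that $\mathcal O_j$ is a $\delta_j$-oracle at all grid times, for every $j\le j_*$.

**Step 3: the cost of a call.** A call of $\mathcal O_{j+1}$ simulates $N_j$ paths, and each path makes at most $T/h_j+3$ calls of $\mathcal O_j$. Its branching number is therefore at most $\Lambda\delta_j^{-C}$. The tree below a call of $\mathcal O_0$ has depth at most $(j_0+1)(T/h_0+1)\le C$ and branching number at most $C\Lambda$.

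The numbers $\log(1/\delta_j)$ grow geometrically, so $\prod_{j\le j_*}\delta_j^{-1}\le\delta_{j_*}^{-C}$. A call of $\mathcal O_{j_*}$ thus simulates at most

$$
\varepsilon^{-C}\Lambda^{C(1+\log\log(3/\varepsilon))}\le\varepsilon^{-C}\exp\big(C(\log\Lambda)^2\big)
$$

paths, where we used $ab\le a^2+b^2$ in the exponent and enlarged $C$. Each path takes $O(T/\Delta)$ elementary steps.

**Step 4: value and policy.** Normalize $U(x_0)=0$ and $x_0U'(x_0)=1$. By Lemma C.1, a rollout with $\mathcal O_{j_*}$ has bias $O(\delta_{j_*}^2)$, and its variance is at most $C$. Averaging $O(\varepsilon^{-2})$ rollouts gives (a).

For (b), call $\mathcal O_{j_*}$ at the observed state at each grid time $t$, and decode an action $u_t$. On $[t,t+\Delta)$ use $u_s=\Psi(Z_s;Z_t,u_t)$. This policy is feasible at all times, and its state equation has Lipschitz coefficients on each interval. By Lemma 1(a) and the Lipschitz bounds on $H$ and $\mathbb H$,

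$$
\mathfrak g(s,\mathbf S_s,u_s)\le C\big[\mathfrak d(\widehat\vartheta-\vartheta(t,\mathbf S_t))+\Delta+|\mathbf S_s-\mathbf S_t|+|\vartheta(s,\mathbf S_s)-\vartheta(t,\mathbf S_t)|\big].
$$

Conditionally on time $t$, the last three terms are $O(\eta)$ in $L^2$ by (3.2), and $m(Z_s)/m(Z_t)$ has bounded moments. Hence (2.3) bounds the loss by $C(\delta_{j_*}^2+\eta)\le\varepsilon$. The policy makes $T/\Delta$ calls, which gives the stated cost. ∎

The simplex with riskless cash and a proportional consumption cap, used by Jeon et al. (2026), violates Assumption 1(iii)–(iv), and its HJB equation is degenerate. It is covered when the investor always chooses to bear risk.

**Corollary 1 (Long-only portfolios with a riskless asset).** *Let Assumption 1(i)–(ii) hold with $\sigma_0=0$, and let*

$$
\mathcal U=\{\pi\ge0,\ \mathbf 1^\top\pi\le1,\ 0\le\kappa\le\bar\kappa\},\qquad\bar\kappa\in[1/L,L].
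$$

*Suppose that all assets have loading at least $1/L$ on one coordinate of $W^\perp$. Suppose also that some $\pi^\circ\ge0$ with $\mathbf 1^\top\pi^\circ=1$ satisfies $(v^\top\pi^\circ)^W=0$ and $\varphi(y)\cdot v^\top\pi^\circ\ge1/L$ for all $y$. Then the conclusions of Theorem 2 hold.*

*Proof.* See Appendix D. ∎

## 5 Conclusion

Under Assumption 1, adjoint-to-control recovery solves a fully nonlinear portfolio problem at polynomial cost in the numbers of factors and assets and in the inverse accuracy. Because only wealth is controlled, the decoder input is Hölder continuous uniformly in dimension. Because the decoder loss is quadratic, this small amount of regularity suffices for superlinear improvement.

The exponent comes from Nash's argument, and we make no claim of practical efficiency. The theorem does not cover unbounded risk premia, multiplicative factor noise, general stochastic covariance matrices, or degenerate markets beyond Corollary 1.

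## Appendix A. Proof of Theorem 1

Mollify the coefficients and sources, using only later times in the time variable. This preserves the hypotheses. If (a)–(c) hold for smooth data, then for fixed $d$ the corresponding solutions are bounded and equicontinuous. By the local energy estimate, a subsequence converges to a solution of (3.1). Uniqueness follows from the energy estimate with weight $\exp(-\sqrt{1+|\mathbf s|^2})$. We may therefore assume that all data are smooth with bounded derivatives. In Steps 1 and 2, constants depend only on $L$.

Fix $(t,z_0,y_0)$ and consider $0<s\le\min(1,T-t)$. Let $\mu_s$ be the transition density from this point for the generator $\mathcal L+\partial_z(e\cdot\nabla)+\beta\cdot\nabla$. Let $p_s(y)$ be the density of $Y^{y_0}_s$, and put $\varrho=\mu/p$. Gaussian bounds on these densities and bounds on their logarithmic derivatives (Aronson, 1967; Sheu, 1991) justify the integrations by parts below. Their constants depend on the dimension, and we use them only to ensure finiteness.

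The variable $Y_s^{y_0}$ is an $e^L\sqrt s$-Lipschitz function of the Brownian path in Cameron–Martin directions. Thus $p_s$ inherits the Gaussian logarithmic Sobolev, Poincaré, and transport–entropy inequalities with constant $Cs$ (Bakry, Gentil, and Ledoux, 2014). Moving $y_0$ by $\xi$ changes $p_s$ by at most $C|\xi|$ in the Wasserstein distance $\mathcal W_1$. By Girsanov's theorem and Pinsker's inequality, the change in total variation is at most $C|\xi|/\sqrt s$.

The forward equations are

$$
\partial_s\mu=\mathcal L^*\mu+\operatorname{div}(e\mu_z-\beta\mu),\qquad\partial_sp=\mathcal L^*p .
$$

For a smooth function $\Phi$ and a Lipschitz function $\chi(z)$, they give

$$
\frac d{ds}\int\Phi(\varrho)\chi p
=\int\Phi''(\varrho)\big[\varrho\,\beta\cdot\nabla\varrho-Q(\nabla\varrho)\big]\chi p
+\int\Phi'(\varrho)\big[\beta_z\varrho-e_z\,\partial_z\varrho\big]\chi'p.\tag{A.1}
$$

Here $\beta_z,e_z$ denote the first components, and integrals are over $(z,y)$. The drift $b$ has cancelled.

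**Step 1: entropy and displacement.** Define

$$
E(s)=\int\mu\log(\sqrt s\,\varrho),\qquad I(s)=\int\mu\,|\nabla\log\varrho|^2,\qquad\mathfrak m(s)=\int|z-z_0|\,\mu .
$$

Apply (A.1) with $(\Phi,\chi)=(\varrho\log\varrho,1)$ and with $(\varrho,|z-z_0|)$. This yields

$$
E'\le-\frac I{2L}+\frac Cs,\qquad\mathfrak m'\le C(1+\sqrt I).\tag{A.2}
$$

Let $\bar\mu$ be the $z$-marginal of $\mu$, whose Fisher information is at most $I$. By the chain rule for entropy,

$$
\int\mu\log\varrho=\int\bar\mu\log\bar\mu+\int\bar\mu\operatorname{Ent}(\mu(\cdot|z)\mid p)\le\tfrac12\log I+CsI.
$$

The first term is bounded by the one-dimensional Euclidean logarithmic Sobolev inequality, and the second by the inequality for $p$. Hence $E\le CsI$, and (A.2) gives $sE'\le-E/C+C$. The Gaussian bounds show that $E$ is bounded above near zero. Integrating the differential inequality from zero therefore gives $E\le C$.

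Let $\chi_a(z)=e^{-|z-z_0|/a}/(2a)$. Then

$$
0\le\operatorname{Ent}(\mu_s\mid\chi_ap_s)=E(s)+\log(2a/\sqrt s)+\mathfrak m(s)/a.\tag{A.3}
$$

Put $A=\sup_s\mathfrak m(s)/\sqrt s$, which is finite. Taking $a=(1+A)\sqrt s$ gives $E\ge-C-\log(1+A)$. By (A.2),

$$
\int_{s/2}^sI\le C(1+\log(1+A)),\qquad A\le A/\sqrt2+C(1+\log(1+A))^{1/2}.
$$

Thus $A\le C$, and summing over dyadic intervals gives $\int_0^s\sqrt I\le C\sqrt s$. Since $\int|\mu_z|\le\sqrt I$, Duhamel's formula yields

$$
\Big|w(t,z_0,y_0)-\int\mu_s\,w(t+s)\Big|=\Big|\int_0^s\!\!\int(\mu g-\mu_zF)\Big|\le C\sqrt s\,\mathcal N(t).\tag{A.4}
$$

This proves (a).

Now fix $s$, and put $\gamma_{s'}=\chi_{\sqrt s}\,p_{s'}$ for $s'\in[s/2,s]$. By (A.3), $\operatorname{Ent}(\mu_{s'}\mid\gamma_{s'})\le C$. The transport inequality for the $y$-marginal and the bound on $\mathfrak m$ then give

$$
\mathcal W_1(\mu_s,\delta_{z_0}\otimes p_s)\le C\sqrt s.\tag{A.5}
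$$

**Step 2: overlap of transition laws.** The set $\{\mu_{s'}\ge\gamma_{s'}/2\}$ has $\mu_{s'}$-measure at least $1/2$. By the entropy bound, its $\gamma_{s'}$-measure is at least $1/C$. On this set, $\sqrt s\,\varrho\ge\frac14e^{-|z-z_0|/\sqrt s}$. Discarding the region where $|z-z_0|/\sqrt s$ is large, we obtain $\omega_0=\omega_0(L)>0$ with

$$
\gamma_{s'}\{\sqrt s\,\varrho\ge\omega_0\}\ge\omega_0.\tag{A.6}
$$

For $\epsilon\in(0,1)$, put $l=\log(\sqrt s\,\varrho+\epsilon)$ and $\Gamma(s')=\int l\,d\gamma_{s'}$. Apply (A.1) with $\Phi=-\log(\sqrt s\,\varrho+\epsilon)$ and $\chi=\chi_{\sqrt s}$. We have

$$
\Phi''|\nabla\varrho|^2=|\nabla l|^2,\quad|\Phi''\varrho\nabla\varrho|\le|\nabla l|,\quad|\Phi'\nabla\varrho|=|\nabla l|,\quad|\Phi'\varrho|\le1,\quad|\chi'|=\chi/\sqrt s.
$$

Young's inequality gives

$$
\Gamma'\ge\frac1{2L}\int|\nabla l|^2d\gamma_{s'}-\frac Cs .
$$

The product measure $\gamma_{s'}$ has Poincaré constant at most $Cs$. By (A.6), the variance of $l$ is at least $\omega_0((\log\omega_0-\Gamma)^+)^2$. Consequently,

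$$
s\,\Gamma'\ge\frac1C\big((\log\omega_0-\Gamma)^+\big)^2-C\quad\text{on }[s/2,s].
$$

This Riccati inequality forces $\Gamma(s)\ge-C$, whatever the value of $\Gamma(s/2)$. Also $\int l^+d\gamma_s\le\int\sqrt s\,\varrho\,d\gamma_s\le1/2$. Letting $\epsilon\downarrow0$, we obtain $\int\log^-(\sqrt s\,\varrho)\,d\gamma_s\le C$. Since $\gamma_s\le p_s/\sqrt s$, there is $\omega_1=\omega_1(L)\in(0,1)$ with

$$
\gamma_s\{\mu_s<\omega_1\gamma_s\}\le1/4 .
$$

Consider two starting points at distance at most $\omega_2\sqrt s$, and mark the objects of the second with a tilde. For small $\omega_2=\omega_2(L)\le1$, we have $\int\min(\gamma_s,\tilde\gamma_s)\ge3/4$. Removing the two exceptional sets gives

$$
\int\min(\mu_s,\tilde\mu_s)\ge\omega:=\omega_1/4.\tag{A.7}
$$

**Step 3: spatial regularity.** Normalize $\mathcal N(0)=1$. By (a), $\|w\|_\infty\le C$. Let $[w]$ be the supremum over $t$ of the spatial $\alpha$-Hölder seminorm. It is finite because the data are smooth.

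Take two points at distance $a$. If $a\ge\omega_2$, their values differ by at most $Ca^\alpha$. Otherwise put $s=(a/\omega_2)^2$. If $t+s\ge T$, part (a) bounds the difference by $Ca$.

In the remaining case, (A.7) gives $\mu_s-\tilde\mu_s=(1-\omega)(\mu^1-\mu^2)$ for two probability measures $\mu^1,\mu^2$. Kantorovich duality and (A.5) give

$$
\mathcal W_1(\mu^1,\mu^2)=\frac{\mathcal W_1(\mu_s,\tilde\mu_s)}{1-\omega}\le C_2a,\qquad C_2=C_2(L)\ge1 .
$$

By (A.4) and Jensen's inequality, the two values differ by at most $Ca+(1-\omega)[w](C_2a)^\alpha$. Choose $\alpha\in(0,1/2]$ with $(1-\omega)C_2^\alpha\le1-\omega/2$. Then $[w]\le C+(1-\omega/2)[w]$, which proves (b).

**Step 4: regularity along the factors.** We may assume $s\le1$. By (A.4), (A.5), and (b),

$$
|w(t,z,y)-\mathbb E\,w(t+s,z,Y_s^y)|\le Cs^{\alpha/2}.
$$

By inf-convolution, $w(t+s,z,\cdot)$ is uniformly within $Cs^{\alpha/2}$ of a $Cs^{(\alpha-1)/2}$-Lipschitz function. The Poincaré inequality for $p_s$ then bounds the standard deviation of $w(t+s,z,Y_s^y)$ by $Cs^{\alpha/2}$. This proves (c). ∎

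## Appendix B. The Value Function

### B.1 Proof of Proposition 1

**Step 1: existence and verification.** We use the Evans–Krylov theorem in the following form (Krylov, 1987, 2018; Wang, 1992). Consider a Bellman equation on $[0,T]\times\mathbb R^{1+d}$ with zero terminal value. Suppose that it is uniformly parabolic and that its coefficients are bounded and Lipschitz, all uniformly in the control. Then it has a bounded solution whose time derivative and first two space derivatives are bounded and Hölder continuous. We do not use the size of these bounds.

In (2.2), substitute

$$
V=\Big(Ke^{-\rho T}+\int_t^Te^{-\rho s}ds\Big)G+m\widetilde V,
$$

and index the controls by the pairs $(z_0,u)$ in (2.1). Assumption 1 makes the equation for $\widetilde V$ one of this type. We obtain a classical solution of (2.2) with $\vartheta$ bounded and uniformly continuous.

The process $Z$ has bounded coefficients, so $m(Z)$ has moments of all orders. Itô's formula gives (2.3) for this solution. Choose a maximizer at the times of a grid and extend it by (2.1). The right side of (2.3) then tends to zero with the mesh. The same holds from any initial time, so the solution is the value function.

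**Step 2: curvature.** The argument is in the spirit of Kramkov and Sîrbu (2006). Fix $(t,x,y)$ and $\epsilon\in(0,1/2)$, and take admissible controls from the initial wealths $x(1\pm\epsilon)$. Let $\xi^\pm_s$ denote consumption for $s<T$ and wealth for $s=T$. Let $\mathsf n$ be Lebesgue measure on $[t,T]$ plus a unit mass at $T$.

The dynamics are linear in dollar amounts and $\mathcal G$ is convex. The average of the two dollar strategies is therefore admissible from $x$. The deflator defined by $d\mathcal E/\mathcal E=-r\,ds-\varphi\cdot d\mathbf W$ and $\mathcal E_t=1$ satisfies

$$
\mathbb E\int\mathcal E\,(\xi^+-\xi^-)\,d\mathsf n=2\epsilon x .
$$

Both $\xi^\pm$ lie in $[x/A,xA]$ for a random variable $A\ge1$ whose moments are bounded in terms of $(L,T)$. On that interval, $|U''|\ge A^{-L-1}U'(x)/(Lx)$. By the Cauchy–Schwarz inequality, the average strategy exceeds the mean of the two objectives by at least

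$$
\frac{U'(x)}{Cx}\,\mathbb E\!\int A^{-L-1}(\xi^+-\xi^-)^2d\mathsf n
\ge\frac{U'(x)}{Cx}\cdot\frac{4\epsilon^2x^2}{\mathbb E\int\mathcal E^2A^{L+1}d\mathsf n}
\ge\frac{\epsilon^2xU'(x)}C .
$$

Take suprema over the two controls and let $\epsilon\downarrow0$. In the wealth variable this gives $-x^2V_{xx}\ge m/C$, which is $k\ge1/C$. ∎

### B.2 Proof of Proposition 2

**Step 1: the equation for $\lambda$.** We have $k=(1-\nu)\lambda-\lambda_z$ and $q=\nabla_y\lambda$. Write $\mathsf H(t,\mathbf s)=H(t,\mathbf s,\vartheta(t,\mathbf s))$. Differentiating (2.2) in the sense of distributions gives

$$
\lambda_t+\mathcal L\lambda+e^{-\rho t}+(\partial_z+\nu)\mathsf H=0,\qquad\lambda(T,\cdot)=Ke^{-\rho T}.\tag{B.1}
$$

Evaluate $f,\ell,\sigma$ at the maximizing action, and set

$$
e=(\tfrac12|\sigma|^2,\sigma^W),\qquad\beta=\nu e,\qquad a=\ell_1+(1-\nu)\ell_2 .
$$

Then $\mathsf H=e\cdot\nabla\lambda+f+a\lambda$, and

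$$
2Q(\xi)=|\xi_y+\xi_z\sigma^W|^2+|\sigma^\perp|^2\xi_z^2 .
$$

Theorem 1 therefore applies, with a larger constant depending only on $L$. The function $\lambda-Ke^{-\rho T}$ solves (3.1) with $|F|+|g|\le C(1+|\lambda|)$. On sufficiently short intervals, part (a) absorbs the term $|\lambda|$. Iterating over $O(1)$ intervals gives $|\lambda|\le C$.

**Step 2: the equation for $\nabla\lambda$.** Spatial difference quotients of $\lambda$ are bounded, since $\vartheta$ is bounded. By (B.1), they solve uniformly parabolic equations of the form (3.1), with bounded sources and with $e$ a convex combination of admissible coefficients. The local energy estimate shows that $\nabla\vartheta$ is locally square integrable.

For $k>0$ the maximizing $\ell$ is unique. Hence $H$ is differentiable in its last argument there, with derivative $\ell$. Differentiating along almost every line in a unit direction $\xi$ gives

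$$
|\partial_\xi\mathsf H-\ell\cdot\partial_\xi\vartheta|\le C(1+|\vartheta|)\quad\text{a.e.}
$$

Taking a countable dense set of directions gives the same bound for the Euclidean norm of the full vector.

Index the coordinates by $i=0,\dots,d$, with $z$ first, and put $w_i=\partial_i\lambda$. It follows that $\partial_i\mathsf H=e\cdot\nabla w_i+F_i$, where $\sum_iF_i^2\le C(1+|\nabla\lambda|^2)$. Differentiating (B.1) shows that every $w_i$ solves (3.1) with the same $e$ and $\beta$, with source $F_i$, and with

$$
g_i=(\partial_ib)\cdot\nabla_y\lambda+\nu F_i+\mathbf 1_{i=0}\,\nu'\mathsf H .
$$

Therefore

$$
\sum_i(F_i^2+g_i^2)\le C(1+|\nabla\lambda|^2).\tag{B.2}
$$

Apply Theorem 1(a) to $\xi\cdot\nabla\lambda$ and take the supremum over unit vectors $\xi$. Absorbing as in Step 1 gives $|\nabla\lambda|\le C$. Part (b) then gives the spatial Hölder bound for $\nabla\lambda$.

**Step 3: the vector estimate.** The little Grothendieck inequality (Pisier, 2012, Section 5) states that a bounded linear map $\mathcal T$ from a real $L^\infty$ space to a Hilbert space satisfies

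$$
\Big(\sum_i\|\mathcal T\phi_i\|^2\Big)^{1/2}\le\sqrt{\pi/2}\,\|\mathcal T\|\,\Big\|\Big(\sum_i\phi_i^2\Big)^{1/2}\Big\|_\infty .
$$

Apply it to the map

$$
(F,g)\longmapsto w(t+s,z,Y_s^y)-w(t,z,y)\in L^2(\mathbb P),
$$

viewing $(F,g)$ as one function on two copies of the domain. By Theorem 1(c), this map has norm at most $Cs^{\alpha/2}$. Together with (B.2), this gives the second estimate in (3.2) for $\nabla\lambda$.

Theorem 1 gives both estimates for $\lambda$ itself. The formulas for $k$ and $q$ complete the proof. ∎

## Appendix C. Proof of Proposition 3

Start a simulated path at $(t,\mathbf s)$, and normalize $G(z)=0$ and $m(z)=1$. Then $m(Z_s)$ and $G(Z_s)$ have bounded moments of each fixed order. Let $Y$ be the exact factor process driven by the same $W$. Write $\vartheta_s=\vartheta(s,\widehat{\mathbf S}_s)$, and let $\mathbb E_s$ denote conditional expectation given the simulation up to time $s$.

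### C.1 Simulation and Smoothing

**Lemma C.1 (Simulation errors).** *For grid times $s\ge t$,*

$$
\big\|(1+m(Z_s))\,(\vartheta_s-\vartheta(t,\mathbf s))\big\|_2\le C\big((s-t)^{\alpha/2}+\eta\big).\tag{C.1}
$$

*If (4.1) is used from time $t_1$ onward, with coefficients $\ell_s$, then*

$$
V(t_1,Z_{t_1},Y_{t_1})=\mathbb E_{t_1}\Big[Ke^{-\rho T}G(Z_T)+\sum_{t_1\le s<T}\Delta\big(e^{-\rho s}G(Z_s)+m(Z_s)R_s\big)\Big]+\mathrm{err},\tag{C.2}
$$

*where $R_s=H(s,\widehat{\mathbf S}_s,\vartheta_s)-\ell_s\cdot\vartheta_s$ and $\|\mathrm{err}\|_2\le C\eta$.*

*If $\eta\le\delta$, a rollout with a $\delta$-oracle from any state $(z',y')$ satisfies*

$$
0\le\mathbb E\sum_s\Delta\,m(Z_s)\,\mathfrak g(s,\widehat{\mathbf S}_s,u_s)\le C\delta^2m(z').\tag{C.3}
$$

*Proof.* Let $\lfloor s\rfloor$ be the last grid time at or before $s$. Gronwall's inequality gives $\|Y_s-\widehat Y_{\lfloor s\rfloor}\|_4\le C\sqrt{D\Delta}$. Also $\|Z_s-z\|_4+\|m(Z_s)-1\|_2\le C\sqrt{s-t}$. These bounds, (3.2), and the boundedness of $\vartheta$ give (C.1).

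Estimate (3.2) also shows that $\vartheta(\cdot,\mathbf s)$ varies by at most $C\eta$ over a grid interval. Interpolate $Z$ with constant coefficients on each interval, and apply Itô's formula to $V(s,Z_s,Y_s)$, using (2.2). Replacing the integrand by its value at $(\lfloor s\rfloor,\widehat{\mathbf S}_{\lfloor s\rfloor})$ costs $O(\eta)$ in $L^2$. This proves (C.2).

In a rollout, let $s'$ be the time of the latest call and $\widehat\vartheta$ its answer. Lemma 1(a) gives

$$
\mathfrak g(s,\widehat{\mathbf S}_s,u_s)\le C\mathfrak d(\widehat\vartheta-\vartheta_{s'})+C|\vartheta_s-\vartheta_{s'}|^2 .
$$

Condition on time $s'$ and on $\widehat\vartheta$. Apply (C.1) from $s'$ with the Cauchy–Schwarz inequality, and then average over $\widehat\vartheta$. This gives the bound $C(\delta^2+h_\delta^\alpha+\eta^2)m(z')$, which proves (C.3). ∎

For every $\zeta\in L^2$, the Cauchy–Schwarz inequality in each unit direction gives

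$$
|\mathbb E[\zeta\,\Xi]|\le C\|\zeta\|_2/h.\tag{C.4}
$$

For functions of a later state, the frozen dynamics improve this bound. The proof is a Bismut-type integration by parts (compare Elworthy and Li, 1994).

**Lemma C.2 (Smoothing during the frozen phase).** *Condition on $\bar\vartheta$, and let $s\in[h,\tau']$ be a multiple of $\Delta$. For every Borel function $F$ with $F(\widehat{\mathbf S}_{t+s})\in L^2$,*

$$
|\mathbb E[F(\widehat{\mathbf S}_{t+s})\,\Xi]|\le C\|F(\widehat{\mathbf S}_{t+s})\|_2/s .
$$

*Proof.* Shift time so that $t=0$. By (C.4), we may assume $s>2h$. By Lemma 1(b), the frozen drift, factor loading, and unspanned variance are $C$-Lipschitz functions of $\widehat Y$ and do not depend on the current $Z$. By mollification and density, we may take these functions, $b$, and $F$ to be smooth, with $F$ compactly supported.

Given $W$, the variable $Z_s$ is Gaussian with some mean $\bar z$ and a variance $A\in[s/C,Cs]$. Its covariance with $\bar B$ is $h$. Define

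$$
\psi(\bar z,A,y)=\int F(\zeta,y)\frac{e^{-(\zeta-\bar z)^2/2A}}{\sqrt{2\pi A}}\,d\zeta,\qquad
\bar F=\mathbb E[F(\widehat{\mathbf S}_s)^2\mid W]^{1/2}.
$$

At $y=\widehat Y_s$, we have $|\partial_{\bar z}^j\psi|\le Cs^{-j/2}\bar F$ for $j\le3$. Also $\partial_A\psi=\frac12\partial^2_{\bar z}\psi$. Gaussian integration by parts gives

$$
\mathbb E[F\bar B/h\mid W]=\partial_{\bar z}\psi,\qquad\mathbb E[F(\bar B^2-h)/h^2\mid W]=\partial_{\bar z}^2\psi .
$$

This proves the bound for the first two components of $\Xi$.

For the remaining block, fix a unit vector $\xi\in\mathbb R^d$. We must bound $\mathbb E[\partial_{\bar z}\psi\;\xi\cdot\bar W/h]$. Let $\phi$ be piecewise linear with $\phi(0)=0$, $\phi(h)=1$, and $\phi(s)=0$. At the grid times $t_j<s$, put

$$
a_j=\frac{\phi(t_{j+1})-\phi(t_j)}\Delta\,\xi-\phi(t_j)\,\nabla b(\widehat Y_{t_j})\,\xi,
$$

where $\nabla b$ is the Jacobian. Let $\mathsf D$ denote the derivative in the direction that moves the $j$th increment of $W$ by $a_j\Delta$.

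The Euler recursion gives $\mathsf D\widehat Y_{t_j}=\phi(t_j)\xi$, so $\mathsf D\widehat Y_s=0$. The Lipschitz bounds give $|\mathsf DA|\le Cs$. The derivative $\mathsf D\bar z$ consists of a drift term of size $O(s)$, a martingale of $L^2$ norm $O(\sqrt s)$, and the bounded sum $\sum_{t_j\ge h}\bar\ell_3\cdot a_j\Delta$. Hence $\|\mathsf D\bar z\|_2\le C$. Finally,

$$
\sum_ja_j\cdot(W_{t_{j+1}}-W_{t_j})=\xi\cdot\bar W/h+\zeta,\qquad\|\zeta\|_2\le C/\sqrt s .
$$

Each $a_j$ depends only on earlier increments. Gaussian integration by parts therefore gives

$$
\mathbb E[\partial_{\bar z}\psi\;\xi\cdot\bar W/h]
=\mathbb E\big[\partial_{\bar z}^2\psi\,\mathsf D\bar z+\tfrac12\partial_{\bar z}^3\psi\,\mathsf DA-\partial_{\bar z}\psi\,\zeta\big].
$$

Each of the three terms is at most $C\|\bar F\|_2/s$ in absolute value. ∎

### C.2 Bias and Sampling Error

If $T-t\le h$, then (4.2) follows from (3.2), because the terminal row does not depend on $y$. Suppose that $T-t>h$.

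**Step 1: decomposition.** Let $\mathcal R(\mathbf s')$ be the expected loss in (C.3) for the rollout started at $(t+\tau',\mathbf s')$. It vanishes if $\tau'<\tau$. For a grid time $s$ in the frozen phase, let $F_s(\widehat{\mathbf S}_s)$ be the conditional mean of $m(Z_s)(\widehat R-R_s)$, given that Step 4 selects $s$. For fixed $\bar\vartheta$, this is a function of the current state only.

During the rollout, $R_s=f+\mathfrak g$. Hence (C.2) gives

$$
\mathbb E_{t+h}\Pi=V(t+h,Z_{t+h},Y_{t+h})-\mathrm{err}
+\mathbb E_{t+h}\Big[\sum_{t+h\le s<t+\tau'}\Delta\,F_s(\widehat{\mathbf S}_s)-\mathcal R(\widehat{\mathbf S}_{t+\tau'})\Big].\tag{C.5}
$$

We multiply by $\Xi$ and take expectations.

**Step 2: the leading term.** Integration by parts in $\bar B$ turns the first two weights into $V_z$ and $V_z-V_{zz}$, and the third into $V_z\bar W/h$. A linear shift of $W$ on $[t,t+h]$, of total size $\epsilon\xi$ with $|\xi|=1$, moves $Y_{t+h}$ by $\epsilon(\xi+O(h))$. The Cameron–Martin formula therefore turns the third term into $\nabla_yV_z$, with Euclidean error $O(h)$. By (3.2),

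$$
\mathbb E[V(t+h,Z_{t+h},Y_{t+h})\,\Xi]=\vartheta(t,\mathbf s)+O(h^{\alpha/2}).
$$

By (C.4), the term $\mathrm{err}$ contributes $O(\eta/h)$. By (C.3) and Lemma C.2, the term $\mathcal R$ contributes $O(\delta^2/\tau)$.

**Step 3: the correction.** Let $u_s^*$ be the action decoded from $\vartheta_s$ at $(s,\widehat{\mathbf S}_s)$, and let $\ell_s^*$ be its coefficient vector. Clipping does not increase $|\widehat R-R_s|$. Before clipping,

$$
\widehat R-R_s=\big[H(s,\widehat{\mathbf S}_s,\widehat\vartheta)-\mathbb H(s,\widehat{\mathbf S}_s,u_s^*,\widehat\vartheta)\big]+(\ell_s^*-\bar\ell_s)\cdot(\widehat\vartheta-\vartheta_s).
$$

Lemma 1(a) and (3.4) give

$$
|F_s(\widehat{\mathbf S}_s)|\le Cm(Z_s)\big(\delta^2+\delta\,|\ell_s^*-\bar\ell_s|\big).
$$

Put $\bar{\mathfrak d}=\mathfrak d(\bar\vartheta-\vartheta(t,\mathbf s))$. Lemma 1(a) and (c) give

$$
|\ell_s^*-\bar\ell_s|\le C\big(|Z_s-z|^{1/2}+|\vartheta_s-\vartheta(t,\mathbf s)|+\bar{\mathfrak d}^{1/2}\big).
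$$

Using (C.1), $\alpha\le1/2$, and $\eta\le\delta$, we obtain, conditionally on $\bar\vartheta$,

$$
\|F_s(\widehat{\mathbf S}_s)\|_2\le C\delta\big((s-t)^{\alpha/2}+\delta+\bar{\mathfrak d}^{1/2}\big).
$$

Apply Lemma C.2, sum over $s$, and use $\mathbb E\,\bar{\mathfrak d}^{1/2}\le\delta$. The correction contributes at most

$$
C\delta\sum_s\Delta\,\frac{(s-t)^{\alpha/2}+\delta}{s-t}\le C\big(\delta\tau^{\alpha/2}+\delta^2\log(3/h)\big).
$$

Thus the first five terms of (4.2) bound the Euclidean norm of $\mathbb E[\Pi\,\Xi]-\vartheta(t,\mathbf s)$.

**Step 4: sampling error.** Since $\widehat R$ is clipped, $\|\Pi\|_4\le C$. The first two coordinates of the sample mean therefore have variance at most $C/(h^2N)$.

For independent centered vectors $\zeta_j\in\mathbb R^n$, Nemirovski's inequality (Dümbgen et al., 2010) states that

$$
\mathbb E\Big|\sum_j\zeta_j\Big|_\infty^2\le C\log(n+3)\sum_j\mathbb E|\zeta_j|_\infty^2 .
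$$

The Gaussian maximum $\|\bar W\|_*$ has $L^4$ norm at most $C\sqrt{h\log(n+3)}$. Hence the sampling error $q'$ in the last block satisfies

$$
\mathbb E\|q'\|_*\le\frac{C\log(n+3)}{h\sqrt N}.
$$

Use this $q'$ in the definition of $\mathfrak d$, and recall that $h\sqrt N\ge1$. Projection onto $\Theta$ changes only the first two coordinates and reduces their errors. This proves (4.2). ∎

## Appendix D. Proof of Corollary 1

Impose the floors $\mathbf 1^\top\pi\ge L^{-5}$ and $\kappa\ge\kappa_0$, where $\kappa_0\in(0,\bar\kappa]$ will be chosen below. The restricted problem satisfies Assumption 1 with a larger constant. Let $V$ be its value function. We show that the floors never bind.

**Step 1: bounds independent of the floors.** Admissibility does not depend on initial wealth $x$. For a fixed control, $x^L\partial_xJ$ is nondecreasing in $x$, because relative risk aversion is at most $L$. Thus $J$ is a convex function of $-x^{1-L}$, and so is its supremum $V$. This gives $k\le L\lambda$. Since $k>0$, also $\lambda>0$.

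Next normalize $U(x)=0$ and $xU'(x)=1$, and view $V$ as a function of wealth. The moment bounds on wealth and $\kappa\le\bar\kappa$ give $V(x)\le C$. Choosing $\kappa=\bar\kappa$ gives $V(x/2)\ge-C$. By concavity,

$$
\lambda=xV_x\le2\big(V(x)-V(x/2)\big)\le C_0,
$$

where $C_0\ge1$ does not depend on $\kappa_0$.

**Step 2: the unrestricted maximizer.** Let $(\pi,\kappa)$ maximize $\mathbb H(t,\mathbf s,\cdot,\vartheta(t,\mathbf s))$ over the original fiber.

If $\mathbf 1^\top\pi<1$, then $\pi^\circ$ is a feasible direction. Put $\psi^\circ=v^\top\pi^\circ$, whose $W$-block is zero. The first-order condition gives

$$
\lambda/L\le\lambda\,\varphi\cdot\psi^\circ\le k\,\sigma\cdot\psi^\circ\le L^4\lambda\,\mathbf 1^\top\pi .
$$

Hence $\mathbf 1^\top\pi\ge L^{-5}$.

If $\kappa<\min(\bar\kappa,1)$, then $\kappa>0$, because $U'(0+)=\infty$. The first-order condition gives

$$
\kappa^{-1/L}\le\frac{U'(\kappa x)}{U'(x)}\le e^{\rho t}\lambda\le C_0e^{LT}.
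$$

Choose $\kappa_0=\min\{\bar\kappa,(C_0e^{LT})^{-L}\}$. The unrestricted maximizer then satisfies both floors.

Consequently, $V$ solves the HJB equation of the original problem. By Itô's formula it dominates the objective of every control admissible for that problem, with $U(0)$ understood as a limit. The two values therefore agree, and Theorem 2 applied to the restricted problem gives the result. ∎
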